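\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\ma}[1]{\mathbf{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\fmid}{f_{\mathrm{mid}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\title{A Monotonicity Proof of the Lipschitz Matrix Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give one short proof of the two principal results of Hokanson and
Constantine on functions with a Lipschitz matrix: the worst-case cost of
approximation is a covering number, and the error of a ridge approximation is
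controlled by its residual, the dispersion of the design, and the discarded
part of the matrix. Both upper bounds follow by substitution from the fact
that the central approximation is a nondecreasing function of the data. The
lower bound is the classical one. Since the data need not be compatible with
the matrix, the argument also supplies a ridge approximation in closed form
with a smaller error bound. We then deduce the results on optimization,
integration, and low rank, and correct two statements that fail in full
generality.
\end{abstract}

\section{Introduction}
When each evaluation of a function requires a simulation, the number of
evaluations determines what can be computed. For a function of $m$ inputs with
a known Lipschitz constant, uniform accuracy $\epsilon$ takes on the order of
$\epsilon^{-m}$ evaluations~\cite{Suk78,Nov20}. One remedy is to look for a
few directions that account for most of the variation, as in the study of
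\emph{ridge functions}~\cite{Pin15} and \emph{active subspaces}~\cite{Con15}.
Hokanson and Constantine~\cite{HC19} record such directions in a
\emph{Lipschitz matrix}. Their main complexity theorem~\cite[Thm.~2.3]{HC19}
identifies the cost of approximation with a covering number, whose growth is
governed by the rank of this matrix. Their method of parameter reduction rests
on a separately proved error bound~\cite[Thm.~4.1]{HC19}. Here we prove both
theorems in full from a single inequality between real numbers. None of our
proofs uses a result from the references.

\subsection{Definitions}
Let $\set D\subset\R^m$ be any nonempty set and $\ma L\in\R^{m\times m}$ any
matrix. The functions with Lipschitz matrix $\ma L$ form the class
\begin{equation}
	\set L(\set D,\ma L)\coloneqq
	\{f:\set D\to\R \ :\ |f(\ve x)-f(\ve x')|\le\|\ma L(\ve x-\ve x')\|_2
	\text{ for all }\ve x,\ve x'\in\set D\}.
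\end{equation}
A \emph{design} $\set X$ is a list of points
$\ve x_1,\ldots,\ve x_M\in\set D$ with $M\ge1$. Its distance function and its
\emph{dispersion} are
\begin{equation}
	\rho_{\ma L}(\ve x)\coloneqq\min_j\|\ma L(\ve x-\ve x_j)\|_2,
	\qquad
	\delta(\set X;\ma L)\coloneqq\sup_{\ve x\in\set D}\rho_{\ma L}(\ve x).
\end{equation}
A design is \emph{minimax} if no design of the same size has smaller
dispersion. The \emph{internal covering number} $N_\epsilon(\set D;\ma L)$ is
the least size of a design with dispersion at most $\epsilon$, or $\infty$ if
there is none. Given responses $y_j=f(\ve x_j)$, the
\emph{central approximation} is
\begin{equation}\label{eq:mid}
	\fmid(\ve x;\ma L)\coloneqq
	\tfrac12\max_j\bigl(y_j-\|\ma L(\ve x-\ve x_j)\|_2\bigr)
	+\tfrac12\min_j\bigl(y_j+\|\ma L(\ve x-\ve x_j)\|_2\bigr).
\end{equation}
We use this formula whether or not $\ma L$ is a Lipschitz matrix for $f$.

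An \emph{algorithm} is deterministic. It evaluates $f$ at $M$ points of
$\set D$, each of which may depend on the earlier responses, and its output
depends on $f$ only through the responses. This last restriction is implicit
in~\cite[Thm.~2.3]{HC19}, since otherwise one could return $f$ itself.

\subsection{Monotonicity}
Raising a response cannot lower~\eqref{eq:mid}. To bound the central
approximation, it therefore suffices to insert the largest and the smallest
responses allowed.

\begin{lemma}\label{lem:mono}
Suppose the real numbers $t$, $e$, $y_j$, $d_j$ satisfy $|y_j-t|\le d_j+e$
for $j=1,\ldots,M$. Then
\begin{equation}
	c\coloneqq\tfrac12\max_j(y_j-d_j)+\tfrac12\min_j(y_j+d_j)
	\quad\text{satisfies}\quad
	|c-t|\le\min_jd_j+e.
\end{equation}
\end{lemma}
\begin{proof}
The expression $c$ is nondecreasing in each $y_j$. Replacing every $y_j$ by
$t+(d_j+e)$ turns it into $t+(\min_jd_j+e)$, and replacing every $y_j$ by
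$t-(d_j+e)$ turns it into $t-(\min_jd_j+e)$.
\end{proof}

\subsection{Comparison to Earlier Proofs}
The maximum and minimum in~\eqref{eq:mid} are the envelopes of
McShane~\cite{McS34} and Whitney~\cite{Whi34}. The identification of the
optimal error with the dispersion goes back to Sukharev~\cite{Suk78};
see~\cite[Prop.~1]{Nov20} for a statement on metric spaces. Sukharev also
treated optimization~\cite{Suk71} and integration~\cite{Suk79}.

The proof in~\cite{HC19} first identifies the values of all Lipschitz
interpolants at a point with an interval, then shows that its midpoint is
optimal, and finally asserts that zero responses give the widest interval.
The simplest complete proof we know is that of Krieg and
Ullrich~\cite[sec.~2]{KU26}, which is written for the circle but applies to
any metric. It traps $f$ between the envelopes, bounds the error by half their
gap, and bounds the gap by twice the distance to the design. A matching lower
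bound comes from the functions $\pm\rho_{\ma L}$.

We keep that lower bound unchanged and replace the three steps of the upper
bound by the substitution in Lemma~\ref{lem:mono}. The substitution does not
require the envelopes to enclose $f$, or even to be in the right order. This
matters for parameter reduction, because the envelopes can cross once
directions are discarded from $\ma L$. As a result, we need neither the
separate argument for the ridge bound in~\cite[sec.~4]{HC19} nor the
optimization problem that restores compatibility of the data
in~\cite[subsec.~6.1]{HC19}.

The earlier proofs are already short, and for either theorem taken alone the
saving is slight. The simplification we claim is chiefly that one two-sentence
lemma now serves for both theorems and for the construction. We do not claim
the inequality itself as new: the central approximation has been analyzed for
inexact data in set membership identification~\cite{MN04}, kinky
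inference~\cite{Cal17}, optimal recovery~\cite{Fou25}, and Lipschitz
regression~\cite{HGK26}. We borrow their viewpoint by treating the discarded
directions as a bounded error in the data.

\subsection{Applications of Monotonicity}
In section~\ref{sec:complexity} we take $e=0$ in Lemma~\ref{lem:mono} to prove
the complexity theorem, and then draw its consequences. In
section~\ref{sec:ridge} we allow $e>0$ to prove the ridge approximation bound.
Section~\ref{sec:exact}, which is independent of the rest, revisits the
characterization of exact ridge functions in~\cite[Thm.~1.1]{HC19}.

\section{Query Complexity}\label{sec:complexity}
Throughout this section $\ma L$ is fixed, $\rho=\rho_{\ma L}$, $\epsilon>0$,
and the worst case is taken over $f\in\set L(\set D,\ma L)$.

\subsection{Approximation}
The following theorem contains~\cite[Thm.~2.3]{HC19} and also covers adaptive
queries.

\begin{theorem}\label{thm:approx}
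On any design $\set X$, the least worst-case uniform error of an approximation
built from the responses is $\delta(\set X;\ma L)$, and the central
approximation attains it. Hence the optimal designs of a given size are
exactly the minimax designs. The least number of queries, adaptive or not,
that guarantees uniform error at most $\epsilon$ is
$N_\epsilon(\set D;\ma L)$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:mono} with $t=f(\ve x)$, $d_j=\|\ma L(\ve x-\ve x_j)\|_2$, and
$e=0$ gives
\begin{equation}\label{eq:upper}
	|f(\ve x)-\fmid(\ve x;\ma L)|\le\rho(\ve x)\le\delta(\set X;\ma L).
\end{equation}
Conversely, given an algorithm, let $\set X$ be the design it queries when
every response is zero. Taking the minimum over $j$ in the triangle inequality
gives $\rho(\ve x)\le\rho(\ve x')+\|\ma L(\ve x-\ve x')\|_2$, so
$\pm\rho\in\set L(\set D,\ma L)$. Both functions vanish on $\set X$, so the
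algorithm returns the same $\widetilde f$ for both. Since
$2\rho\le|\rho-\widetilde f|+|{-\rho}-\widetilde f|$, its uniform error on one
of them is at least $\delta(\set X;\ma L)$. Thus $M$ queries can guarantee
error at most $\epsilon$ if and only if some $M$-point design has dispersion
at most $\epsilon$.
\end{proof}

When $\set D$ is compact, minimax designs exist because the dispersion is
continuous on $\set D^M$. The count of queries does not depend on their
existence.

\subsection{Optimization}
The cost of maximization depends on what the algorithm may report. The first
statement below is~\cite[Thm.~2.4]{HC19}, with the convention used in its
proof.

\begin{corollary}
Suppose $\set D$ is compact. If an algorithm reports its largest response, the
least number of queries that determines $\max f$ to within $\epsilon$ in the
worst case is $N_\epsilon(\set D;\ma L)$. If it may report any number, the
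least number is $N_{2\epsilon}(\set D;\ma L)$.
\end{corollary}
\begin{proof}
Write $\delta=\delta(\set X;\ma L)$. Comparing a maximizer with its nearest
design point gives $0\le\max f-\max_jy_j\le\delta$. So $\max_jy_j$ has error
at most $\delta$, and $\max_jy_j+\delta/2$ has error at most $\delta/2$.
Conversely, let $\set X$ be the design queried when every response is zero.
The functions $0$ and $\rho$ both give zero responses, and their maxima are
$0$ and $\delta$. The largest response has error $\delta$ on $\rho$, and any
report has error at least $\delta/2$ on one of the two.
\end{proof}

\subsection{Integration}
As~\eqref{eq:upper} holds pointwise, we can integrate it.

\begin{corollary}\label{cor:int}
Suppose $\set D$ is compact. On any design $\set X$, the least worst-case
error of a quadrature rule is $\int_{\set D}\rho$, and the rule
$\int_{\set D}\fmid$ attains it. In particular, $N_\epsilon(\set D;\ma L)$
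queries suffice for error at most $\epsilon\vol(\set D)$.
\end{corollary}
\begin{proof}
The upper bounds follow from~\eqref{eq:upper}. The functions $\pm\rho$ have
the same responses, while their integrals differ by $2\int_{\set D}\rho$.
\end{proof}

This gives~\cite[Cor.~2.6]{HC19}, and it gives~\cite[Thm.~2.5]{HC19} when the
competing rules use the same design. If they may use other designs, that
theorem is false, because a minimax design need not minimize
$\int_{\set D}\rho$. For example, take
$\set D=\{(\xi_1,\xi_2):0\le\xi_2\le\xi_1\le1\}$,
$\ma L=\operatorname{diag}(1,0)$, and one design point with first coordinate
$a$. Then
\begin{equation}
	\delta(\set X;\ma L)=\max(a,1-a),
	\qquad
	\int_{\set D}\rho=\int_0^1|s-a|\,s\,\mathrm ds
	=\frac{a^3}{3}-\frac a2+\frac13.
\end{equation}
The minimax choice $a=1/2$ has error $1/8$, whereas $a=2/3$ has error
$8/81<1/8$.

\subsection{Dependence on the Rank}
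In~\cite{HC19} the growth of the covering number is obtained from a volume
estimate for convex sets. The usual grid construction gives the same exponent
for every bounded set.

\begin{theorem}\label{thm:rank}
Suppose $0<\diam(\set D)<\infty$ and $\ma L$ has rank $r\ge1$, with nonzero
singular values $\sigma_1,\ldots,\sigma_r$. Then
\begin{equation}
	N_\epsilon(\set D;\ma L)\le
	\prod_{i=1}^r\left\lceil
	\frac{\sqrt r\,\sigma_i\diam(\set D)}{\epsilon}\right\rceil .
\end{equation}
\end{theorem}
\begin{proof}
With $\ve v_i$ the right singular vectors,
$\|\ma L\ve w\|_2^2=\sum_{i=1}^r(\sigma_i\ve v_i^\top\ve w)^2$. On $\set D$
the coordinate $\sigma_i\ve v_i^\top\ve x$ stays in an interval of length
$\sigma_i\diam(\set D)$. Cut each of these $r$ intervals into the fewest
pieces of length at most $\epsilon/\sqrt r$, and keep one point of $\set D$
from each resulting cell that meets $\set D$. This design has dispersion at
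most $\epsilon$.
\end{proof}

Hence on a compact domain all three tasks take $\mathcal O(\epsilon^{-r})$
queries as $\epsilon\to0$. If $r=0$, one query suffices.

\section{Error of a Ridge Approximation}\label{sec:ridge}
To reduce the number of parameters, one chooses $\ma U\in\R^{m\times n}$ with
orthonormal columns and replaces $\ma L$ by $\ma K=\ma L\ma U\ma U^\top$. For
this choice $\ma L-\ma K=\ma L(\ma I-\ma U\ma U^\top)$, and~\eqref{eq:ridge}
below is exactly~\cite[Thm.~4.1]{HC19}. The proof works for any $\ma K$. We
write $\sigma_{\max}$ for the largest singular value and set $0\cdot\infty=0$.

\begin{theorem}\label{thm:ridge}
Suppose $f\in\set L(\set D,\ma L)$, $\widetilde f\in\set L(\set D,\ma K)$, and
$\set X$ is a design. Let
\begin{equation}
	\eta\coloneqq\max_j|f(\ve x_j)-\widetilde f(\ve x_j)|,
	\qquad
	\tau\coloneqq\sigma_{\max}(\ma L-\ma K)\cdot\diam(\set D).
\end{equation}
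Then
\begin{equation}\label{eq:ridge}
	\sup_{\ve x\in\set D}|f(\ve x)-\widetilde f(\ve x)|
	\le\eta+2\,\delta(\set X;\ma K)+\tau.
\end{equation}
\end{theorem}
\begin{proof}
We may assume $\tau<\infty$. Fix $\ve x\in\set D$, and put $y_j=f(\ve x_j)$
and $d_j=\|\ma K(\ve x-\ve x_j)\|_2$. Then
$|y_j-f(\ve x)|\le\|\ma L(\ve x-\ve x_j)\|_2\le d_j+\tau$ and
$|y_j-\widetilde f(\ve x)|\le d_j+\eta$. By Lemma~\ref{lem:mono},
\begin{equation}\label{eq:halves}
	|f(\ve x)-\fmid(\ve x;\ma K)|\le\rho_{\ma K}(\ve x)+\tau,
	\qquad
	|\widetilde f(\ve x)-\fmid(\ve x;\ma K)|\le\rho_{\ma K}(\ve x)+\eta.
\end{equation}
Adding these gives~\eqref{eq:ridge}.
\end{proof}

The dispersion appears twice in~\eqref{eq:ridge} because we pass from $f$ to
$\widetilde f$ through the central approximation. Stopping halfway gives a
better bound.

\begin{corollary}\label{cor:closed}
In the setting of Theorem~\ref{thm:ridge}, let $\ma K=\ma L\ma U\ma U^\top$.
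The function $\fmid(\cdot\,;\ma K)$ built from the unmodified responses
$f(\ve x_j)$ depends only on $\ma U^\top\ve x$, belongs to
$\set L(\set D,\ma K)$, and satisfies
\begin{equation}\label{eq:closed}
	\sup_{\ve x\in\set D}|f(\ve x)-\fmid(\ve x;\ma K)|
	\le\delta(\set X;\ma K)+\tau.
\end{equation}
\end{corollary}
\begin{proof}
Each function $y_j\pm\|\ma K(\ve x-\ve x_j)\|_2$ depends only on
$\ma U^\top\ve x$ and lies in $\set L(\set D,\ma K)$. Finite maxima, minima,
and averages preserve both properties. The bound is the first half
of~\eqref{eq:halves}.
\end{proof}

No coefficient in~\eqref{eq:ridge} or~\eqref{eq:closed} can be lowered. To see
this, take $A>0$, let $\set D$ be the segment from $\ve 0$ to $\ve v=(1/A,1)$,
and set
\[
	\ma L=\begin{bmatrix}A&1\\0&0\end{bmatrix},\quad
	\ma U=\begin{bmatrix}1\\0\end{bmatrix},\quad
	\set X=\{\ve 0\},\quad
	f=A\xi_1+\xi_2,\quad
	\widetilde f=-A\xi_1-1.
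\]
Here $\eta=\delta(\set X;\ma K)=1$, $\fmid=0$, and $\tau\to1$ as $A\to\infty$.
The two errors at $\ve v$ are $4$ and $2$, which are the limits of the two
bounds.

\section{Exact Ridge Functions}\label{sec:exact}
A function is a \emph{ridge function} of dimension $n<m$ if
$f(\ve x)=g(\ma U^\top\ve x)$ for some $\ma U\in\R^{m\times n}$ and
$g:\R^n\to\R$. According to~\cite[Thm.~1.1]{HC19}, a Lipschitz function has
this form if and only if it has a Lipschitz matrix of rank $n$. The ``only
if'' direction needs a hypothesis on the domain.

On the semicircle $\set D=\{(\cos\theta,\sin\theta):0\le\theta\le\pi\}$, the
function $f=\theta=\arccos\xi_1$ is a ridge function of dimension one with
Lipschitz constant $\pi/2$. A Lipschitz matrix of rank one would give a vector
$\ve a$ with $|f(\ve x)-f(\ve x')|\le|\ve a^\top(\ve x-\ve x')|$. Letting
$\ve x'\to\ve x$ along the arc shows that
$|a_2\cos\theta-a_1\sin\theta|\ge1$ on $[0,\pi]$. This is impossible, as the
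expression inside the absolute value takes opposite values at $0$ and $\pi$.
Convexity removes the obstruction.

\begin{theorem}
Suppose $f:\set D\to\R$ has Lipschitz constant $C>0$, and let $n<m$. If $f$
has a Lipschitz matrix of rank $n$, then $f$ is a ridge function of dimension
$n$. The converse holds if $\set D$ is convex.
\end{theorem}
\begin{proof}
Suppose $f\in\set L(\set D,\ma L)$ with $\ma L$ of rank $n$, and let the
columns of $\ma U$ be a basis for the range of $\ma L^\top$. If
$\ma U^\top\ve x=\ma U^\top\ve x'$, then $\ma L(\ve x-\ve x')=\ve 0$ and so
$f(\ve x)=f(\ve x')$. Thus $f$ is a function of $\ma U^\top\ve x$.

Now suppose $\set D$ is convex and $f(\ve x)=g(\ma U^\top\ve x)$. Let $V$ be
the span of $\set D-\set D$, and let $\ma R$ be the orthogonal projector onto
the orthogonal complement of $V\cap\ker\ma U^\top$ in $V$. Then $\ma R$ has
rank at most $n$, and $\ma U^\top\ma R\ve v=\ma U^\top\ve v$ for $\ve v\in V$.
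Take $\ve x,\ve x'$ in the relative interior of $\set D$, and put
$\ve v=(\ve x'-\ve x)/k$ and $\ve z_i=\ve x+i\ve v$. The segment from $\ve x$
to $\ve x'$ is a compact subset of the relative interior, so for a large
integer $k$ we have $\ve z_i+\ma R\ve v\in\set D$ for $0\le i<k$. Hence
\[
	|f(\ve z_{i+1})-f(\ve z_i)|
	=|f(\ve z_i+\ma R\ve v)-f(\ve z_i)|\le C\|\ma R\ve v\|_2.
\]
Summing gives $|f(\ve x')-f(\ve x)|\le C\|\ma R(\ve x'-\ve x)\|_2$. This
extends to $\set D$ by continuity, since the relative interior is dense.
Therefore $f\in\set L(\set D,C\ma P)$ for any orthogonal projector $\ma P$ of
rank $n$ whose range contains that of $\ma R$.
\end{proof}

\end{document}
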